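# What q-means near an optimum: exponentially faster estimation of the k-means cost on regular, warm-started instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential speedup of the q-means algorithm for one iteration of Lloyd's method has been dequantised. We show that an exponential speedup, now in the number $k$ of clusters, exists for estimating the optimal $k$-means cost from a warm start. We assume that the data are stored in QRAM and indexed by reference centroids that lie close to a near-optimal solution, that they are smooth across cluster boundaries of width $h$, and that the normalised Hessian of the cost has eigenvalues at least $1/\kappa$. On such *regular* instances in $\mathbb R^d$, with smoothness parameter $\Lambda$, a quantum algorithm estimates the optimum to within $\varepsilon+O(\kappa\Lambda^2h^3)$ in time $\widetilde O(d\kappa^2/(h\varepsilon))$. We construct regular instances, each the union of two datasets, on which it runs in time $\operatorname{polylog}k$, while every classical algorithm of comparable accuracy needs $k^{1/4-o(1)}$ memory probes of polylogarithmic size. The lower bound is unconditional, and it holds even if each of the two datasets is separately preprocessed into an arbitrary data structure. When the other parameters are polynomial in $\kappa$, the classical query complexity is $2^{\widetilde\Theta(\sqrt\kappa)}$ and the quantum one is polynomial.

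## 1 Introduction

For points $v_1,\dots,v_n\in\mathbb R^d$, the optimal $k$-means cost is
$$\mathrm{opt}=\min_{c_1,\dots,c_k\in\mathbb R^d}\ \frac1n\sum_{i\in[n]}\min_{j\in[k]}\|v_i-c_j\|^2 .$$
Lloyd's algorithm [Llo82] tries to reach it by repeating two steps: send each point to its nearest centroid, then move each centroid to the mean of its points.

Kerenidis, Landman, Luongo and Prakash [KLLP19] introduced q-means, a quantum algorithm that approximates one iteration in time polylogarithmic in $n$. Cornelissen, Doriguello, Luongo and Tang [CDLT23] obtained the same dependence on $n$ by classical sampling, and also improved the quantum algorithm. For bounded vectors and balanced clusters, their iterations use $\widetilde O(k^2d/\varepsilon^2)$ classical or $\widetilde O(k^{3/2}d(\sqrt k+\sqrt d)/\varepsilon)$ quantum queries. The remaining gap is polynomial.

This leaves open the question behind q-means: **does any $k$-means computation on classical data admit an exponential quantum speedup that cannot be dequantised?** A convincing answer has to exclude more than one sampling interface, since a better classical data structure might remove the speedup again.

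We answer this question by looking at many iterations together. When a centroid moves, points on its boundary change sides, and this moves its neighbours. Near an optimum, and for smooth data, the effect is described by a linear operator $J$. Running Lloyd's algorithm to convergence then amounts to applying $I+J+J^2+\cdots$. A quantum computer can apply this operator to all centroids in superposition. Classical sampling can follow a few powers of $J$, but $J$ has entries of both signs, and we show that the cancellations in its high powers are classically hard.

### 1.1 Our results

The input consists of the dataset, reference centroids $\bar c_1,\dots,\bar c_k$ (the warm start) and an *index*. The index lists the points that belong, or almost belong, to each reference centroid. It is an inverted file of the kind used in similarity search [JDS11], and building it costs as much as one Lloyd iteration. The indexes of two datasets give an index of their union with no further work.

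We call an instance $(h,\kappa,\Lambda)$-*regular* if it has three properties, made precise in Definition 4.

- **Smoothness.** The data are evenly spread across boundary layers of width $h$, up to an error measured by $\Lambda$.
- **Stability.** The normalised Hessian $I-J$ has eigenvalues at least $1/\kappa$.
- **Warm start.** A near-optimal solution is reached by moving each centroid by at most $h/20$.

On a regular instance, the cost of the warm start is within $O(h^2)$ of the optimum. The task is to do better.

**Result 1.** *Consider $(h,\kappa,\Lambda)$-regular instances with an index, and let $\varepsilon\in(0,1/2]$.*

1. *A quantum algorithm estimates $\mathrm{opt}$ to within $\varepsilon+O(\kappa\Lambda^2h^3)$ in time $\widetilde O(d\kappa^2/(h\varepsilon))$.*
2. *A classical algorithm reaches the same accuracy with $d\,h^{-O(\sqrt\kappa\log(\kappa/\varepsilon))}$ queries.*
3. *For infinitely many $k$ there is a family of regular instances with $\Lambda=O(1)$, $d=O(\log k)$, $\kappa=\Theta(\log^2k)$ and $1/h,\ n/k=\operatorname{polylog}k$, each the union of two datasets, with the following property. Estimating $\mathrm{opt}$ to within $h^{2.1}$ takes $\Omega((k/\log k)^{1/4}/w)$ classical probes of $w$-bit cells, however the two datasets are separately preprocessed.*

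| Method | Additive error | Complexity |
|---|---|---|
| Classical, estimating the cost of the warm start | $O(h^2)$ | $\operatorname{polylog}k$ time |
| Classical, arbitrary separate preprocessing (Theorem 11) | $h^{2.1}$ | at least $k^{1/4-o(1)}$ probes |
| Quantum, index only (Theorem 9) | $h^{2.9}$ | $\operatorname{polylog}k$ time |

*Table 1: The instances of Result 1(3), with cells of polylogarithmic size.*

On these instances Lloyd's algorithm comes within $h^{2.9}$ of the optimum in $\widetilde O(\log^2k)$ iterations. The separation therefore also holds for predicting the cost that Lloyd's algorithm reaches. We also show that smoothness is a mild condition. It holds for log-Lipschitz densities concentrated near separated reference centroids, with $\Lambda$ independent of $k$ (Theorem 6).

The result has limits. The output is a number, as it must be when the time is less than $k$. The speedup does not count the construction of the indexes, so it matters when stored datasets are combined after preprocessing. The hard instances are built for the proof, and the exponents in their polylogarithmic parameters are large.

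### 1.2 Related work and future directions

Chen et al. [Che+25] sharpened the analysis of one iteration using uniform sampling. Jaiswal [Jai23] gave a quantum approximation scheme, and Xue et al. [XCLJ23] gave a quadratically faster coreset construction. We know of no earlier superpolynomial separation for a $k$-means task that holds against classical sampling algorithms.

In linear algebra, Chakrabarti et al. [CHKO26] showed that the quartic gap between quantum and dequantised algorithms is tight. Exponential query separations for sparse matrices are due to Montanaro and Shao [MS24] and to Grønlund and Larsen [GL24]. Zhao et al. [Zha+26] proved exponential advantages in memory for classification and dimension reduction.

Several of our ingredients are known. The boundary formula for the Hessian is Pollard's [Pol82], and Newton acceleration of Lloyd's method appears in [DE06]. We use quantum matrix inversion [HHL09, GSLW19], and our classical algorithm is a low-degree expansion in the spirit of [GLG22, MS24]. The lower bound starts from the communication version [GRT22] of Forrelation [Aar10, RT19]. It encodes a circuit along a path, as in [HHL09, MS24], and removes signs by doubling the vertices, as in [Bab+23]. Our contributions are the smoothness bound that is uniform in $k$, the access to the Hessian through the index, and the realisation of the circuit in the *global* $k$-means optimum of a point set of logarithmic dimension.

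Three questions remain. Can the classical bound be raised to $k^{1-o(1)}$? Is there an exponential separation at constant accuracy? How far from the optimum can the warm start be?

## 2 Preliminaries

Fix $k\ge2$ and $h\in(0,1/2]$. Let $\ell_i$ and $\ell_i'$ be the labels of the nearest and second nearest reference centroids of $v_i$, with ties broken by label. We fix the unit of length so that $\|v_i-\bar c_{\ell_i}\|\le3$ for all $i$. The clusters $\mathcal C_j=\{i:\ell_i=j\}$ are assumed nonempty.

A label $j$ is *admissible* for $v$ if $\|v-\bar c_j\|^2\le\min_{j'}\|v-\bar c_{j'}\|^2+h$. These are the labels that the $(\varepsilon,\tau)$-$k$-means of [KLLP19, CDLT23] may choose when $\tau=h$. Every admissible centroid of a data point is within distance $4$ of it. Let $\mathcal N_j$ be the set of points for which $j$ is admissible. A *boundary point* is one with at least two admissible labels.

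A *displacement* $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ stands for the centroids $\bar c_j+x_j$. We write $\mathrm{cost}(x)$ for their cost and $\mathcal C_j(x)$ for their clusters. With $p_j=|\mathcal C_j|/n$, define
$$\langle x,y\rangle=\sum_jp_j\,x_j\cdot y_j,\qquad \|x\|_2^2=\langle x,x\rangle,\qquad \|x\|_1=\sum_jp_j\|x_j\|,\qquad\|x\|_\infty=\max_j\|x_j\|.$$
The unweighted product is $a^\top x=\sum_ja_j\cdot x_j$. Let
$$G(x)_j=\frac1{|\mathcal C_j|}\sum_{i\in\mathcal C_j(x)}(v_i-\bar c_j-x_j),\qquad b=G(0).$$
A Lloyd iteration replaces $x_j$ by $x_j+\frac{|\mathcal C_j|}{|\mathcal C_j(x)|}G(x)_j$. The cost is continuous and piecewise quadratic along every segment, so
$$\mathrm{cost}(y)-\mathrm{cost}(x)=-2\int_0^1\big\langle G(x+\theta(y-x)),\,y-x\big\rangle\,d\theta.\tag{1}$$

A *block-encoding* of a matrix is a unitary that has the matrix as its top-left block. Block-encodings can be multiplied and linearly combined [GSLW19].

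**Fact 1** ([GSLW19, BHMT02]). *Given a block-encoding of a Hermitian matrix $B$ with spectrum in $[\delta,1]$, one can block-encode $\delta B^{-1}/2$ to error $\gamma$ with $\widetilde O(1/\delta)$ uses of it, hiding logarithms of $1/\delta$ and $1/\gamma$. Given a block-encoding of a Hermitian matrix $Z$ and a circuit preparing a unit vector $u$, one can estimate $u^\dagger Zu$ to within $\gamma$, with probability $9/10$, using each $O(1/\gamma)$ times.*

For $N$ a power of two, let $H$ be the $N\times N$ orthogonal Walsh–Hadamard matrix. For $z=(z_1,z_2)\in\{\pm1\}^{2N}$ put $\Phi(z)=z_2^\top Hz_1/N$. To sample from the *Forrelation distribution* $\mathcal F$, draw a Gaussian vector $g$ with covariance $I_N/(50\ln N)$, clip the entries of $(g,Hg)$ to $[-1,1]$, and round them independently to signs with these means. Each of $z_1$ and $z_2$ is uniform on its own, since each of $g$ and $Hg$ has independent symmetric entries.

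**Fact 2** (Girish, Raz and Tal [GRT22]). *If $z\sim\mathcal F$, then $\Phi(z)\ge1/(200\ln N)$ with probability $1-o(1)$. Suppose Alice receives a uniform $\alpha\in\{\pm1\}^{2N}$ and Bob receives the entrywise product $\beta=\alpha\odot z$. A classical protocol exchanging $c\ge1$ bits distinguishes $z\sim\mathcal F$ from uniform $z$ with advantage $O(c^2/\sqrt N)$.*

### 2.1 Computational models and data structures

**Definition 3** (Index). The index stores:

1. the entries of the points and of the reference centroids;
2. for each $j$, the sizes $|\mathcal C_j|$ and $|\mathcal N_j|$, and an array listing $\mathcal N_j$;
3. for each $i$, the labels $\ell_i,\ell_i'$, whether $i$ is a boundary point, and its positions in $\mathcal N_{\ell_i}$ and, if present there, in $\mathcal N_{\ell_i'}$.

The index can be built in time $O(nkd)$. A query reads one stored number, and a quantum query does so in superposition. As in [CDLT23], gates and arithmetic take unit time and a query takes logarithmic time. The notation $\widetilde O$ hides logarithmic factors in the parameters, including $n$ and $k$ in running times. Algorithms succeed with probability at least $2/3$.

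If two datasets are indexed by the same reference centroids, then concatenating their arrays answers any query about the union with $O(1)$ queries to the parts.

For the lower bound we use the stronger *two-source cell-probe model*. Each dataset is encoded, by an arbitrary map, into at most $2^w$ cells of $w$ bits. The maps may use the reference centroids and shared randomness, but neither sees the other dataset. A randomised algorithm then probes both memories adaptively, and only probes are counted. The memories may hold the index, the sampling trees of [CDLT23], sketches, coresets, or optimal clusterings of each part.

## 3 Regular instances

Write $G(x)=b-x+\Delta(x)$. The term $\Delta(x)$ comes from the points that change cluster:
$$|\mathcal C_j|\,\Delta(x)_j=\sum_{i\in\mathcal C_j(x)\setminus\mathcal C_j}(v_i-\bar c_j-x_j)-\sum_{i\in\mathcal C_j\setminus\mathcal C_j(x)}(v_i-\bar c_j-x_j).$$
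For a boundary point $i$, let $a_i\in(\mathbb R^d)^k$ equal $v_i-\bar c_{\ell_i}$ in block $\ell_i$, equal $\bar c_{\ell_i'}-v_i$ in block $\ell_i'$, and vanish elsewhere. The *boundary operator* is
$$(Jx)_j=\frac1{h|\mathcal C_j|}\sum_{i\text{ boundary}}(a_i^\top x)\,(a_i)_j .$$
It is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. It is a finite-width version of the boundary term in Pollard's Hessian.

**Definition 4** (Regular instance). Let $\kappa\ge2$ and $1\le\Lambda\le1/h$. An instance is $(h,\kappa,\Lambda)$-*regular* if the following hold.

- **(R1) Smoothness.** Each $\mathcal N_j$ contains at most $\Lambda h|\mathcal C_j|$ boundary points, and $\|\Delta(x)-Jx\|_1\le\Lambda h^2$ whenever $\|x\|_\infty\le h/20$.
- **(R2) Stability.** All eigenvalues of $J$ are at most $1-1/\kappa$.
- **(R3) Warm start.** Some $x$ with $\|x\|_\infty\le h/20$ has $\mathrm{cost}(x)\le\mathrm{opt}+\Lambda h^3$.

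Condition (R1) gives $|\mathcal N_j|\le2|\mathcal C_j|$. Also, if $\|x\|_\infty\le h/20$, then every point receives an admissible label, because $(D+h/10)^2\le D^2+h$ for $D\le3$. Hence $\mathcal C_j(x)\subseteq\mathcal N_j$, and only boundary points change cluster.

**Theorem 5** (Formula for the optimum). *Every $(h,\kappa,\Lambda)$-regular instance satisfies*
$$\mathrm{opt}=\mathrm{cost}(0)-\langle b,(I-J)^{-1}b\rangle+O(\kappa\Lambda^2h^3)\qquad\text{and}\qquad \mathrm{cost}(0)-\mathrm{opt}=O(h^2).$$

*Proof.* Let $q(y)=\mathrm{cost}(0)-2\langle b,y\rangle+\langle y,(I-J)y\rangle$. Its minimum is $\mathrm{cost}(0)-\langle b,(I-J)^{-1}b\rangle$. Take $x$ from (R3). By (1) and (R1), $|\mathrm{cost}(x)-q(x)|\le2\Lambda h^2\|x\|_\infty\le\Lambda h^3$. For the first claim it remains to bound $q(x)-\min q$.

Move from $x$ to $x+y$ while keeping the clusters $\mathcal C_j(x)$. Since $|\mathcal C_j(x)|\le2|\mathcal C_j|$,
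$$\mathrm{cost}(x+y)\le\mathrm{cost}(x)-2\langle G(x),y\rangle+2\|y\|_2^2 .$$
The choice $y=G(x)/2$ and (R3) give $\|G(x)\|_2^2\le2\Lambda h^3$. The choice $y=-x$ then proves the second claim, as $\Lambda h\le1$.

Put $e=\Delta(x)-Jx$. Only boundary points in $\mathcal N_j$ contribute to $|\mathcal C_j|e_j$, each by $O(1)$. Thus $\|e\|_\infty=O(\Lambda h)$ and $\|e\|_2^2\le\|e\|_1\|e\|_\infty=O(\Lambda^2h^3)$. With $r=b+Jx-x=G(x)-e$, condition (R2) gives
$$0\le q(x)-\min q=\langle r,(I-J)^{-1}r\rangle\le\kappa\|r\|_2^2=O(\kappa\Lambda^2h^3).\qquad\square$$

The definitions above also make sense for a probability measure, with masses in place of cardinalities. The next theorem gives (R1) without any bound on the number of neighbours of a cluster.

**Theorem 6** (Smooth densities). *Let the reference centroids be at pairwise distance at least $1$. Let $P$ have a density on $\mathbb R^d$ whose logarithm is $L$-Lipschitz, and let all but $h^2$ of its mass lie within distance $2$ of the reference centroids. Suppose $h\le c/((d+L)^2+\log k)$ for a small absolute constant $c$. Then $P$, conditioned on being within distance $3$ of the reference centroids, satisfies (R1) with $\Lambda=O((d+L)^2)$.*

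*Proof.* Let $\Omega$ be the set of points within distance $3$. Conditioning on $\Omega$ changes masses by a bounded factor, so we work with $P$ restricted to $\Omega$.

*Boundary mass.* Shrink $\mathcal N_j$ towards $\bar c_j$ by the factor $1-3h$. For $j'\ne j$, the affine function $\|v-\bar c_{j'}\|^2-\|v-\bar c_j\|^2$ is at least $-h$ on $\mathcal N_j$ and at least $1$ at $\bar c_j$. It is therefore at least $2h$ on the image. So the image consists of non-boundary points of $\mathcal C_j$, and it lies in $\Omega$ because $(1-3h)\sqrt{9+h}\le3$. Its mass is at least $(1-3h)^de^{-12Lh}P(\mathcal N_j)$. Hence the boundary points in $\mathcal N_j$ have mass $O((d+L)h)\,P(\mathcal C_j)$.

*Triple junctions.* Let $\mathcal T$ be the set of $v\in\Omega$ at which at least three squared distances $\|v-\bar c_j\|^2$ are within $17h$ of the smallest, which we call $D^2$. We claim that $P(\mathcal T)=O((d+L)^2h^2)$.

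Let $\pi_v$ be the distribution on the reference centroids with weights proportional to $\exp(-\|v-\bar c_j\|^2/h)$. Let $\mu(v)$ and $\Sigma(v)$ be its mean and covariance. The map $\mu$ is the gradient of a convex function, and its Jacobian is $2\Sigma/h$. The entropy of $\pi_v$ is at most $\ln k$, so $\|\mu(v)-v\|^2\le D^2+h\ln k\le16$ on $\Omega$.

Fix $v\in\mathcal T$, and let $S$ be the set of centroids at squared distance at most $D^2+1/2$. Then $\pi_v(S)\ge1-ke^{-1/(2h)}\ge1/2$, and the three largest weights are within a factor $e^{17}$ of one another. So $S$ keeps weight $\Omega(1)$ after any two elements are deleted. Three independent draws from $\pi_v$ are thus distinct elements of $S$ with probability $\Omega(1)$.

Any three distinct elements of $S$ span a triangle of area $\Omega(1)$. To see this, let $t$ be the height over the longest side and $f$ its foot. We may assume $t<1$. The foot splits that side into two pieces of length at least $\sqrt{1-t^2}$, so
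$$D^2-6t\le\|v-f\|^2\le D^2+\tfrac12-(1-t^2).$$
This forces $t\ge1/14$.

The expected squared area spanned by three independent draws is $\frac32e_2(\Sigma(v))$, where $e_2$ is the second elementary symmetric polynomial of the eigenvalues. Hence $e_2(\Sigma(v))=\Omega(1)$ on $\mathcal T$. For $\theta=1/(d+L+1)$, the map $\Psi(v)=(1-\theta)v+\theta\mu(v)$ is the gradient of a strictly convex function, so it is injective. Changing variables,
$$1\ge P(\Psi(\mathcal T))\ge e^{-4L\theta}(1-\theta)^d\,(2\theta/h)^2\cdot\Omega(1)\cdot P(\mathcal T),$$
which proves the claim.

*Linear response.* We use the crossings defined below. Take a boundary point $v$ and the segment through it for its two nearest centroids. If the segment leaves $\Omega$, then $v$ is at distance more than $2$ from all reference centroids. If a third label is admissible somewhere on it, then $v\in\mathcal T$: the segment has length at most $h$, and the third centroid is within distance $8$ of the nearest one. So the boundary points that lie on no crossing have mass $O((d+L)^2h^2)$.

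Distinct crossings are disjoint, and those of one pair of centroids are parallel. Lower the density along each crossing to its minimum there. This discards at most a fraction $Lh$ of their mass. The boundary measure is now a mixture of uniform measures on crossings, of total mass $O((d+L)h)$, plus a remainder of mass $O((d+L)^2h^2)$.

Let $\|x\|_\infty\le h/20$. No clipping occurs in Lemma 7, so the crossings contribute $O(h)$ times their mass to $\|\Delta(x)-Jx\|_1$. The remainder contributes $O(1)$ times its mass. $\square$

Voronoi cells have VC dimension $O(kd\log k)$. By uniform convergence, an i.i.d. sample inherits (R1) with high probability, with $\Lambda$ doubled. A sample size polynomial in $k$, $d$, $1/h$ and the inverse of the smallest cluster mass suffices.

We now define crossings. Suppose $\|\bar c_j-\bar c_{j'}\|\ge1$, and let $o$ be equidistant from $\bar c_j$ and $\bar c_{j'}$. Consider the segment
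$$v(\lambda)=o+\lambda\,\frac{\bar c_j-\bar c_{j'}}{2\|\bar c_j-\bar c_{j'}\|^2},\qquad|\lambda|\le h .$$
Along it, $\|v(\lambda)-\bar c_{j'}\|^2-\|v(\lambda)-\bar c_j\|^2=\lambda$. It is a *crossing* if each of its points is within distance $3$ of the reference centroids and has exactly $j$ and $j'$ as admissible labels. Its *vector* $a$ equals $o-\bar c_j$ in block $j$, equals $\bar c_{j'}-o$ in block $j'$, and vanishes elsewhere. Let $\operatorname{clip}$ denote truncation to $[-h/2,h/2]$.

**Lemma 7** (One crossing). *Let a crossing carry mass $F$, either spread uniformly or as an even number $F\ge1/h$ of points at the midpoints of equal subintervals.*

1. *Its contribution to $(|\mathcal C_l|(Jx)_l)_{l\in[k]}$ is $\frac Fh(a^\top x)\,a+O(F(\|x_j\|+\|x_{j'}\|))$.*
2. *If $\|x\|_\infty\le h$ and all its points are assigned to $j$ or $j'$, then its contribution to $(|\mathcal C_l|\Delta(x)_l)_{l\in[k]}$ is $\frac Fh\operatorname{clip}(a^\top x)\,a+O(Fh)$.*

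*The error terms are supported on blocks $j$ and $j'$.*

*Proof.* Every point of the crossing has $a_i=\pm(a+O(h))$, which gives the first part. After the displacement, the difference of squared distances at $v(\lambda)$ is $\lambda+2a^\top x+O(h^2)$. The net mass that moves from $j'$ to $j$ is therefore $\frac Fh\operatorname{clip}(a^\top x)+O(Fh)$. In the discrete case the rounding error is absorbed because $Fh\ge1$. Each unit of mass that moves in this direction contributes $a+O(h)$. $\square$

## 4 Classical algorithm

Sampling can follow a bounded number of powers of $J$ at a query cost independent of $k$. Constant $\kappa$ and constant accuracy therefore give no exponential speedup.

**Theorem 8** (Classical estimation). *Let $\varepsilon\in(0,1/2]$. Given the index of an $(h,\kappa,\Lambda)$-regular instance, a classical algorithm estimates $\mathrm{opt}$ to within $\varepsilon+O(\kappa\Lambda^2h^3)$ using $d\,h^{-O(\sqrt\kappa\log(\kappa/\varepsilon))}$ queries.*

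*Proof.* Chebyshev approximation gives a polynomial of degree $D=O(\sqrt\kappa\log(\kappa/\varepsilon))$ that is within $\varepsilon/27$ of $1/(1-t)$ on $[0,1-1/\kappa]$. It is bounded by $2\kappa$ on $[0,1/2]$, so its coefficients are at most $\kappa2^{O(D)}$ in absolute value. We have $\|b\|_2\le3$. By Theorem 5, it suffices to estimate $\mathrm{cost}(0)$, which uniform sampling does, and each $\langle b,J^rb\rangle$ with $r\le D$ to within $\varepsilon2^{-O(D)}/\kappa$.

We define a random vector $Y_r(j)$ with mean $(J^rb)_j$. Draw $i$ uniformly from $\mathcal N_j$.

- For $r=0$, return $\frac{|\mathcal N_j|}{|\mathcal C_j|}(v_i-\bar c_j)$ if $\ell_i=j$, and $0$ otherwise.
- For $r\ge1$, return $0$ unless $i$ is a boundary point. If it is, draw $j'$ uniformly from $\{\ell_i,\ell_i'\}$ and return $\frac{2|\mathcal N_j|}{h|\mathcal C_j|}\big((a_i)_{j'}\cdot Y_{r-1}(j')\big)(a_i)_j$.

One draw costs $O((r+1)d)$ queries, and $\|Y_r(j)\|\le6(64/h)^r$. For uniform $i\in[n]$, the variable $(v_i-\bar c_{\ell_i})\cdot Y_r(\ell_i)$ has mean $\langle b,J^rb\rangle$. By Hoeffding's inequality, $h^{-O(D)}$ draws suffice. $\square$

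## 5 Quantum algorithm

The quantum algorithm evaluates the same formula by matrix inversion. Identify a displacement $x$ with the vector $\hat x=(\sqrt{p_j}\,x_j)_j$, so that $\langle\cdot,\cdot\rangle$ becomes the standard inner product.

Define two $n\times kd$ matrices. Row $i$ of $R$ equals $(v_i-\bar c_{\ell_i})/\sqrt{|\mathcal C_{\ell_i}|}$ in block $\ell_i$ and vanishes elsewhere. Row $i$ of $R'$ is defined in the same way with $\ell_i'$ if $i$ is a boundary point, and is zero otherwise. Let $\Pi$ project onto the boundary points, and let $u=n^{-1/2}(1,\dots,1)$. In the new coordinates,
$$\hat b=R^\top u,\qquad\hat J=\frac1h(\Pi R-R')^\top(\Pi R-R').\tag{2}$$

> **Algorithm 1** (Quantum estimation of the optimum)
>
> 1. Estimate $\mathrm{cost}(0)$ to within $\varepsilon/2$ by amplitude estimation.
> 2. Block-encode multiples of $R$ and $R'$ using Lemma 10, and then a multiple of $I-\hat J$ using (2).
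> 3. Block-encode $(I-\hat J)^{-1}/(2\kappa)$ using Fact 1.
> 4. Estimate $u^\top R(I-\hat J)^{-1}R^\top u$ to within $\varepsilon/2$, and subtract the result from that of step 1.

**Theorem 9** (Quantum estimation). *Let $\varepsilon\in(0,1/2]$. Given quantum access to the index of an $(h,\kappa,\Lambda)$-regular instance, Algorithm 1 estimates $\mathrm{opt}$ to within $\varepsilon+O(\kappa\Lambda^2h^3)$. Its query and time complexities are $\widetilde O(d\kappa^2/(h\varepsilon))$.*

*Proof.* The error bound follows from Theorem 5 and (2). Step 1 averages the numbers $\|v_i-\bar c_{\ell_i}\|^2\in[0,9]$ and takes time $\widetilde O(d/\varepsilon)$.

By Lemma 10, step 2 block-encodes $B=(I-\hat J)/(1+128/h)$ in time $\widetilde O(d)$. By (R2), the spectrum of $B$ lies in $[\delta,1]$ for $\delta=1/(\kappa(1+128/h))$. So step 3, with error a small multiple of $\varepsilon/\kappa$, takes time $\widetilde O(d\kappa/h)$.

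Multiplying by the block-encodings of $R/\sqrt{32}$ and its transpose gives one of $R(I-\hat J)^{-1}R^\top/(64\kappa)$. Step 4 uses it $O(\kappa/\varepsilon)$ times. $\square$

**Lemma 10** (Access to the boundary operator). *If $|\mathcal N_j|\le2|\mathcal C_j|$ for all $j$, then $R/\sqrt{32}$ and $R'/\sqrt{32}$ can be block-encoded with $O(d)$ queries in time $\widetilde O(d)$.*

*Proof.* On input $|j\rangle|y\rangle$ with $y\in\mathbb R^d$, prepare a uniform superposition over the positions $r$ of the array $\mathcal N_j$, and read the point $i$ at position $r$. Subtract $\ell_i$ from the label register, and subtract the position of $i$ in $\mathcal N_{\ell_i}$ from the position register. The part of the state in which both registers are zero is $|\mathcal N_j|^{-1/2}\sum_{i\in\mathcal C_j}|i\rangle|y\rangle$.

Controlled on $i$, read $v_i-\bar c_{\ell_i}$ and apply to $|y\rangle$ the inverse of a circuit that prepares its direction. Rotate an ancilla so that its amplitude on $|0\rangle$ is
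$$\|v_i-\bar c_{\ell_i}\|\sqrt{\frac{|\mathcal N_{\ell_i}|}{32\,|\mathcal C_{\ell_i}|}}\le1,$$
and uncompute the data that were read. The amplitude of $|i\rangle$, with all other registers zero, is now the $i$-th entry of $R(|j\rangle|y\rangle)/\sqrt{32}$. For $R'$, use $\ell_i'$ instead and also test that $i$ is a boundary point. $\square$

## 6 Lower bounds

We now build datasets whose boundary operator contains a Forrelation circuit. Bob's dataset supplies the circuit, and the reference centroids are a fixed point of Lloyd's algorithm on it. Alice's dataset pulls on the two ends of the circuit.

**Theorem 11** (Classical lower bound). *There is an absolute constant $\Lambda$ with the following property. For every large enough integer $m$, set*
$$k=2(m+1)4^m,\qquad h=m^{-200},\qquad\kappa=4m^2,\qquad n=320k/h^2 .$$
*There are reference centroids in dimension $d=O(m)$ and a family of $(h,\kappa,\Lambda)$-regular instances, each the union of two datasets of $n/2$ points, such that the following hold.*

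1. *Estimating $\mathrm{opt}$ to within $h^{2.1}$ on this family takes $\Omega(2^{m/2}/w)$ probes in the two-source cell-probe model.*
2. *On every instance of the family, Lloyd's algorithm started at the reference centroids has cost $\mathrm{opt}+O(\kappa h^3)$ after $\lceil\kappa\ln(1/h)\rceil$ iterations. Hence the same lower bound holds for estimating that cost.*

*Proof.* Let $N=4^m$. Alice holds $\alpha=(\alpha_1,\alpha_2)\in\{\pm1\}^{2N}$, Bob holds $\beta=(\beta_1,\beta_2)\in\{\pm1\}^{2N}$, and $z=\alpha\odot\beta$. All implied constants are absolute.

**Step 1: a graph that contains the circuit.** Write $H=H_m\cdots H_1$, where $H_s$ applies the $4\times4$ Hadamard matrix, with entries $\pm1/2$, to the $s$-th pair of bits. Let $U_1=H_1\operatorname{diag}(\beta_1)$, let $U_m=\operatorname{diag}(\beta_2)H_m$, and let $U_s=H_s$ otherwise. Put $W_s=U_s\cdots U_1$ and $W_0=I$. On the index set $\{0,\dots,m\}\times\{0,1\}^{2m}$, define
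$$A=2\sum_{s=1}^m\Big(|s\rangle\langle s-1|\otimes U_s+|s-1\rangle\langle s|\otimes U_s^\top\Big),\qquad W=\sum_{s=0}^m|s\rangle\langle s|\otimes W_s .$$
Then $A=W(2\mathsf P\otimes I)W^\top$, where $\mathsf P$ is the adjacency matrix of the path on $m+1$ vertices. Thus $\|A\|=4\cos\frac\pi{m+2}$. Row $p$ of $A$ has $\deg(p)\in\{4,8\}$ nonzero entries, all equal to $\pm1$.

Form a multigraph on the $k$ vertices $(p,\sigma)$ with $\sigma=\pm1$. Join $(p,\sigma)$ to $(p',-A_{pp'}\sigma)$ whenever $A_{pp'}\ne0$. Join $(p,+1)$ to $(p,-1)$ by $8-\deg(p)/2$ parallel edges. Every degree is $10$ or $12$.

The Laplacian $\mathsf L$ of this multigraph preserves the functions that are even in $\sigma$ and those that are odd in $\sigma$. On even functions it acts as the Laplacian of a graph of degree at most $8$, so it has norm at most $16$ there. On an odd function $(p,\sigma)\mapsto\sigma\phi_p$ it acts as $\phi\mapsto(16I+A)\phi$. For large $m$, therefore,
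$$\frac{\|\mathsf L\|}{20}\le1-\frac15\Big(1-\cos\frac\pi{m+2}\Big)\le1-\frac2\kappa.\tag{3}$$

**Step 2: the reference centroids.** For a vertex $j=((s,y),\sigma)$, let $g_j=(s,y,\frac{1+\sigma}2)\in\mathbb Z^{2m+2}$. Fix unit vectors $f_1,\dots,f_k$ in dimension $O(m)$ whose pairwise inner products lie in $[-0.1,0.1]$. Normalised random sign vectors will do. Set
$$\bar c_j=(0,g_j,f_j),$$
and let $e_0$ be the unit vector of the first coordinate. These centroids do not depend on $\alpha$ or $\beta$, and they are at pairwise distance at least $1$.

If $j$ and $j'$ are adjacent, then $g_j$ and $g_{j'}$ differ in at most four coordinates, each by $1$. Hence $\|\bar c_j-\bar c_{j'}\|^2\le6.2$. The two points
$$o_\pm=\tfrac12(\bar c_j+\bar c_{j'})\pm2e_0$$
are at squared distance at most $5.55$ from both endpoints. For any third vertex $l$,
$$\|o_\pm-\bar c_l\|^2-\|o_\pm-\bar c_j\|^2=(\bar c_j-\bar c_l)\cdot(\bar c_{j'}-\bar c_l)\ge0.7 .$$
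Indeed, each integer coordinate contributes a nonnegative amount, and the vectors $f$ contribute at least $0.7$. So every third centroid is farther from $o_\pm$ than the endpoints are, by at least $0.14$. In particular, $o_+$ and $o_-$ are centres of crossings.

**Step 3: the two datasets.** Let $M=320/h^2$ and $F=2/h$. For every edge, Bob places $F$ evenly spaced points on each of its two crossings, as in Lemma 7. At most $24$ crossings meet a cluster, and half of the points of each belong to it. Bob fills each cluster up to $M/2$ points with copies of a single point, chosen so that the mean of his points in cluster $j$ is $\bar c_j$. This point is within distance $36F/(M/4)\le h$ of $\bar c_j$.

Let $\eta=h/(200m)$ and $\xi=|0\rangle\otimes\alpha_1+|m\rangle\otimes\alpha_2$. For each $j=(p,\sigma)$, Alice places $M/2$ copies of $\bar c_j+2\eta\sigma\xi_pe_0$.

We call the points that are not on crossings *core points*. They lie within distance $h$ of their reference centroids. In the union, every cluster has exactly $M$ points, and
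$$b_{(p,\sigma)}=\eta\,\sigma\,\xi_p\,e_0 .$$

Suppose $\|x\|_\infty\le1/100$. By Step 2, core points keep their labels, and a point on a crossing is assigned to one of its two endpoints. So each cluster changes by at most $24F$ points, and one Lloyd iteration from $x$ yields a displacement of sup-norm at most $(\eta M+72F)/(M-24F)\le h$. With $\mathcal K=\{x:\|x\|_\infty\le h\}$,
$$\text{a Lloyd iteration maps }\{x:\|x\|_\infty\le1/100\}\text{ into }\mathcal K.\tag{4}$$

**Step 4: smoothness and stability.** Sums over $a$ run over the vectors of all crossings, with multiplicity. Define
$$J_0x=\frac1{160}\sum_a(a^\top x)\,a,\qquad T(x)=b+\frac1{160}\sum_a\operatorname{clip}(a^\top x)\,a .$$
Since $F/(hM)=1/160$, Lemma 7 gives $\|J-J_0\|=O(h)$ in operator norm, and
$$\|G(x)-(T(x)-x)\|_\infty=O(h^2)\qquad\text{for }x\in\mathcal K.\tag{5}$$
No clipping occurs when $\|x\|_\infty\le h/20$, and each $\mathcal N_j$ contains at most $24F\le hM$ boundary points. So Lemma 7 also gives (R1) with $\Lambda=O(1)$.

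Write $x_j^0=x_j\cdot e_0$. The two crossings of an edge $jj'$ satisfy
$$a^\top x=\tfrac12(\bar c_{j'}-\bar c_j)\cdot(x_j+x_{j'})\pm2(x_j^0-x_{j'}^0).$$
The cross terms cancel when we sum the squares, which leaves
$$x^\top J_0x=\frac1{20}\sum_{jj'}(x_j^0-x_{j'}^0)^2+\frac1{320}\sum_{jj'}\big((\bar c_{j'}-\bar c_j)\cdot(x_j+x_{j'})\big)^2 .$$
So $J_0$ is the direct sum of $\mathsf L/20$ on the first coordinates and an operator of norm at most $6.2\cdot24/320<1/2$ on the others. By (3), $\|J_0\|\le1-2/\kappa$, and (R2) follows.

**Step 5: every optimal solution lies in $\mathcal K$.** We must rule out solutions that give up a cluster in order to serve many crossings at once. Let $Z$ be an optimal collection of $k$ centroids. Let $E$ be the set of $j$ such that $Z$ has no centroid within distance $1/100$ of $\bar c_j$. For each $j\notin E$, keep a centroid of $Z$ nearest to $\bar c_j$. The kept centroids are distinct. Replace the other $|E|$ centroids by $\{\bar c_j:j\in E\}$, and call the result $Z'$.

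For each $j\in E$, this lowers the total squared distance of the core points of cluster $j$ by $\Omega(M)$.

Under $Z'$, every point is within distance $4$ of a centroid. So a point can become more expensive only if its reference centroid is within distance $7$ of a removed centroid. The integer vectors $g_j$ of the clusters affected by one removal are within distance $14$ of each other. There are therefore at most $Q=(4m+5)^{196}$ of them.

In an affected cluster, the total increase is $O(hM)$. It has $O(hM)$ crossing points, each of which pays at most $16$. Each of its core points pays $O(h)$ more, because it is within $h$ of $\bar c_j$ and $Z'$ is at least as close to $\bar c_j$ as $Z$ is.

The total change is at most $|E|M\,(O(Qh)-\Omega(1))$. Since $Qh=O(m^{-4})$, optimality forces $E=\emptyset$. Thus $Z$ is a displacement of sup-norm at most $1/100$. It is a fixed point of Lloyd's iteration, so it lies in $\mathcal K$ by (4).

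**Step 6: the value of the optimum.** Let
$$q_0(x)=\mathrm{cost}(0)-2\langle b,x\rangle+\langle x,(I-J_0)x\rangle,$$
which is minimised at $x^*=(I-J_0)^{-1}b$. For real $t$ we have $2\int_0^1\operatorname{clip}(\theta t)\,t\,d\theta\le t^2$, with equality if $|t|\le h/2$. By (1) and (5),
$$\mathrm{cost}(x)\ge q_0(x)-O(h^3)\ \text{ on }\mathcal K,\qquad\mathrm{cost}(x)=q_0(x)+O(h^3)\ \text{ if }\|x\|_\infty\le h/20.\tag{6}$$

The displacement $b$ lies in the first coordinates and is odd in $\sigma$. On such displacements, $I-J_0$ acts as $(4I-A)/20$. Hence $x^*_{(p,\sigma)}=\sigma\phi_pe_0$, where
$$\phi=10\eta\,W(\Gamma\otimes I)W^\top\xi,\qquad\Gamma=(2I-\mathsf P)^{-1},\qquad\Gamma_{s0}=\frac{m+1-s}{m+2},\qquad\Gamma_{sm}=\frac{s+1}{m+2}.$$
Since $\alpha_2^\top W_m\alpha_1=N\Phi(z)$, we obtain
$$\langle b,x^*\rangle=\frac{2\eta}k\,\xi^\top\phi=\frac{20\eta^2\,(m+1+\Phi(z))}{(m+1)(m+2)} .$$

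Layer $s$ of $\phi/(10\eta)$ is a convex combination of $W_s\alpha_1$ and $W_sW_m^\top\alpha_2$. Call $(\alpha,\beta)$ *flat* if, for every $s$, all entries of these two vectors are at most $m$ in absolute value. Our family consists of the instances built from flat pairs.

For a flat pair, $\|x^*\|_\infty\le10\eta m=h/20$. By Step 5 and (6), $\mathrm{cost}(x^*)=\mathrm{opt}+O(h^3)$. This is (R3), so the instance is regular. Moreover,
$$\mathrm{cost}(0)-\mathrm{opt}=\frac{20\eta^2\,(m+1+\Phi(z))}{(m+1)(m+2)}+O(h^3).\tag{7}$$

**Step 7: the reduction.** Under both distributions of Fact 2, each of $z_1$ and $z_2$ is uniform. Up to sign, each entry in the definition of flatness is the inner product of $z_1$ or $z_2$ with a fixed unit vector. By Hoeffding's inequality, the pair is flat except with probability $4(m+1)4^me^{-m^2/2}=o(1)$.

For uniform $z$ we have $\mathbb E[\Phi(z)^2]=1/N$, so $|\Phi(z)|\le N^{-1/4}$ with probability $1-o(1)$. For $z\sim\mathcal F$ we have $\Phi(z)=\Omega(1/m)$ with probability $1-o(1)$. By (7), the values of $\mathrm{cost}(0)-\mathrm{opt}$ in the two cases differ by $\Omega(h^2/m^5)$. This is much larger than $h^{2.1}=h^2/m^{20}$.

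Now take an algorithm that makes $t$ probes. Alice and Bob build their own memories, and Alice runs the algorithm. Each probe to Bob's memory costs $2w$ bits of communication. Bob also sends his share of $\mathrm{cost}(0)$ to within $h^3$, using $O(\log m)$ bits. Alice then distinguishes the two distributions with advantage $1/3-o(1)$. Fact 2 gives $2wt+O(\log m)=\Omega(N^{1/4})$, which proves the first claim.

**Step 8: Lloyd's algorithm.** By (4), all iterates $x^{(t)}$ lie in $\mathcal K$. On $\mathcal K$ we have $\|G\|_\infty=O(h)$, and all cluster sizes are $(1+O(h))M$. So (5) gives $x^{(t+1)}=T(x^{(t)})+O(h^2)$ in sup-norm.

For any $x$ and $y$,
$$T(x)-T(y)=\frac1{160}\sum_a\theta_a\,\big(a^\top(x-y)\big)\,a\qquad\text{with }\theta_a\in[0,1].$$
Thus $T$ contracts $\|\cdot\|_2$ by the factor $1-2/\kappa$. For a flat pair, $T(x^*)=x^*$. It follows that
$$\|x^{(t)}-x^*\|_2\le(1-2/\kappa)^th+O(\kappa h^2).$$
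For $t=\lceil\kappa\ln(1/h)\rceil$, equation (1) and $\|G\|_\infty=O(h)$ give $\mathrm{cost}(x^{(t)})=\mathrm{cost}(x^*)+O(\kappa h^3)$. This extra error is negligible in Step 7. $\square$

Result 1(3) follows because $2^{m/2}=\Theta((k/\log k)^{1/4})$. On the same instances, Theorem 9 with $\varepsilon=h^3$ gives error $O(m^2h^3)\le h^{2.9}$ in time $\operatorname{poly}(m)$, which completes Table 1. Since $2^{m/2}=2^{\sqrt\kappa/4}$, Theorems 8 and 11 show that the worst-case classical query complexity is $2^{\widetilde\Theta(\sqrt\kappa)}$ when $d$, $1/h$ and $1/\varepsilon$ are bounded by a large enough polynomial in $\kappa$.

**Remark 12.** Plain entry queries would not suffice for the quantum algorithm. Closing the hard family under reordering of the points gives a permutation-symmetric decision problem. For such problems the quantum query speedup is at most cubic [Cha19]. A quantum algorithm without the index therefore needs $k^{\Omega(1)}$ entry queries.

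## References

- **[Aar10]** S. Aaronson. BQP and the polynomial hierarchy. STOC 2010.
- **[Bab+23]** R. Babbush, D. Berry, R. Kothari, R. Somma, N. Wiebe. Exponential quantum speedup in simulating coupled classical oscillators. *Phys. Rev. X* 13, 2023.
- **[BHMT02]** G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- **[CDLT23]** A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.
- **[Cha19]** A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. ITCS 2019.
- **[Che+25]** T. Chen et al. Provably faster randomized and quantum algorithms for k-means clustering via uniform sampling. arXiv:2504.20982.
- **[CHKO26]** S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
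- **[DE06]** Q. Du, M. Emelianenko. Acceleration schemes for computing centroidal Voronoi tessellations. *Numer. Linear Algebra Appl.* 13, 2006.
- **[GL24]** A. Grønlund, K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087.
- **[GLG22]** S. Gharibian, F. Le Gall. Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture. STOC 2022.
- **[GRT22]** U. Girish, R. Raz, A. Tal. Quantum versus randomized communication complexity, with efficient players. *Comput. Complexity* 31, 2022.
- **[GSLW19]** A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- **[HHL09]** A. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103, 2009.
- **[Jai23]** R. Jaiswal. A quantum approximation scheme for k-means. arXiv:2308.08167.
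- **[JDS11]** H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI* 33, 2011.
- **[KLLP19]** I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. NeurIPS 2019.
- **[Llo82]** S. P. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory* 28, 1982.
- **[MS24]** A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. STOC 2024.
- **[Pol82]** D. Pollard. A central limit theorem for k-means clustering. *Ann. Probab.* 10, 1982.
- **[RT19]** R. Raz, A. Tal. Oracle separation of BQP and PH. STOC 2019.
- **[XCLJ23]** Y. Xue, X. Chen, T. Li, S. H.-C. Jiang. Near-optimal quantum coreset construction algorithms for clustering. ICML 2023.
- **[Zha+26]** H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
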